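# Size-Stratified Types Have the Strength of System F

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tores, the core language of Jacob-Rao, Pientka and Thibodeau, with natural numbers and sizes as indices. Types stratified over sizes express the sized (co)inductive types used in termination checking, and we add the customary rule that these reach a fixed point at $\infty$. The language has no quantification over types and no universes. We prove that the functions on natural numbers it defines are nevertheless exactly those of System F, provided recursive families take no size argument besides the one they recurse on. Each such function needs the rule for $\infty$ at only one strictly positive operator. Removing either that rule or general stratification over sizes leaves strictly fewer functions, so the language cannot be compiled into Tores over natural numbers. If types stratified over numbers may also take size arguments, the language still terminates, and it proves normalization of System F.

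## 1 Introduction

A language in which programs are proofs must restrict recursion. Sized types are a flexible way to do so. An inductive type is split into approximations $\mu^i$, recursive calls are made at smaller sizes, and the full type is recovered at a final size $\infty$. Sizes are erased before a program runs. It is therefore tempting to regard them as bookkeeping that a compiler could translate away.

Tores [Jacob-Rao et al. 2018] is a natural target for such a translation. It is a first-order language, designed as a kernel for Beluga, with Mendler-style (co)recursion and *index-stratified types*. The latter are defined by well-founded recursion on an index and are used to encode logical relations. Its authors leave the choice of index language open, and they ask how a practical language with (co)pattern matching can be compiled into their kernel. Sizes connect these two issues. They are a standard way to check (co)pattern matching for totality [Abel and Pientka 2016], and a sized type is a special case of a type stratified over sizes.

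Our contribution is to determine what happens when sizes become indices. We define a language Tores$^\infty$ with bounded size quantifiers, size-stratified types, and closure rules stating that sized types are fixed points at $\infty$. Apart from the size on which it recurses, a recursive family takes only numbers as arguments. We prove three results.

1. Tores$^\infty$ defines exactly the functions $\mathbb N\to\mathbb N$ of System F, that is, the provably total functions of second-order arithmetic (Theorem 11).
2. Both features are needed. Fewer functions are definable without the closure rules, and also when sized (co)inductive types are the only types stratified over sizes. In particular, no compilation into Tores over numbers preserves the functions computed (Theorem 12).
3. If types stratified over numbers may take size arguments, normalization of System F becomes provable, still without any quantifier over types or predicates (Theorem 13).

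The proof of the lower bound lets sizes name sets of numbers. A stratified type assigns to each size a set that is definable from the earlier sets but missing from them. If this process never stopped, a Skolem hull argument would label all sizes with numbers. Closure at $\infty$ rules out such a labelling. So the process stops, and the sets built up to that point satisfy comprehension.

## 2 Index Language for Tores$^\infty$

We extend the index language of natural numbers with size variables $i,j,k$.

$$
\begin{array}{llll}
\text{Bounds} & a ::= i \mid \infty & \text{Index types} & U ::= \mathsf{nat} \mid {<}a\\
\text{Numbers} & M ::= 0 \mid \mathsf{suc}\,M \mid u \qquad & \text{Index contexts} & \Delta ::= \cdot \mid \Delta,u{:}\mathsf{nat} \mid \Delta, i{<}a
\end{array}
$$

The terms of index type ${<}a$ are size variables. We have $\Delta\vdash j<a$ when $\Delta$ contains a chain of one or more declarations leading from $j$ to $a$. Thus $<$ is transitive and every size variable is below $\infty$.

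We assume nothing else about sizes. There is no successor, and the order need not be linear. Equality types are formed only between numbers, so unification never instantiates a size. The symbol $\infty$ occurs only as a bound, so $\infty<\infty$ is not derivable.

## 3 Specification of Tores$^\infty$

### 3.1 Types and Kinds

We keep the types of Tores and add the last form below.

$$
\begin{array}{rcl}
K &::=& * \mid \Pi u{:}\mathsf{nat}.\,K\\
T &::=& 1 \mid T_1\times T_2 \mid T_1+T_2 \mid (\overrightarrow{u{:}U});\,T_1\to T_2 \mid \Sigma u{:}U.\,T \mid M=N\\
&\mid& X \mid \Lambda u.\,T \mid T\,M \mid T\,j \mid \mu X{:}K.\,T \mid \nu X{:}K.\,T\\
&\mid& \mathtt{Rec}_K(0\mapsto T_0 \mid \mathsf{suc}\,u,X\mapsto T_s) \mid \mathtt{Rec}_K(i,X\mapsto T)
\end{array}
$$

A function type binds a list of index variables, which may include sizes, and then takes one ordinary argument. We identify types up to $\beta$-reduction of index applications.

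The *size-stratified type* $\mathtt{Rec}_K(i,X\mapsto T)$ has kind $\Pi j{<}\infty.\,K$, provided $T$ has kind $K$ under the declarations $i{<}\infty$ and $X:\Pi j{<}i.\,K$. So the body may use $X$ only at smaller sizes, but with any polarity. Types that expect a size always occur applied to one.

The kinds $K$ have only number arguments, although a type may contain size variables as parameters. We write Tores$^{\infty+}$ for the extension in which the kind of a type stratified over $\mathsf{nat}$ may also have arguments $\Pi j{<}a$.

Sized types are defined as in Abel [2012]. An *operator* is a type $F$ of kind $K$ with a distinguished variable $Z:K$. It may mention $\infty$ and other parameters. We write $F[T]$ for $F[T/Z]$. With $i$ and $X$ fresh, put

$$
\begin{array}{ll}
Y_F \equiv \mathtt{Rec}_K(i,X\mapsto F[\Lambda\vec u.\,\Sigma j{<}i.\,X\,j\,\vec u]), &
\mu_F^a \equiv \Lambda\vec u.\,\Sigma j{<}a.\,Y_F\,j\,\vec u,\\[2pt]
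Y'_F \equiv \mathtt{Rec}_K(i,X\mapsto F[\Lambda\vec u.\,(j{<}i);1\to X\,j\,\vec u]),\quad &
\nu_F^a \equiv \Lambda\vec u.\,(j{<}a);1\to Y'_F\,j\,\vec u.
\end{array}
$$

Then $Y_F\,j$ unfolds to $F[\mu_F^j]$, and $Y'_F\,j$ unfolds to $F[\nu_F^j]$.

The *plain* types are obtained by replacing general size stratification in the grammar with the two constructors $Y_F$ and $Y'_F$. A program is plain if its typing derivation uses only plain types.

### 3.2 Terms and Typing Rules

All terms of Tores remain available. These include the usual introductions and eliminations, equality elimination by unification, induction $\mathtt{ind}$ on numbers, and Mendler-style $\mathtt{rec}$ and $\mathtt{corec}$. We add five rules, shown without their unchanged contexts. Let $T_{\mathtt{Rec}}\equiv\mathtt{Rec}_K(i,X\mapsto T)$.

$$
\frac{t\Leftarrow T[j/i;\,T_{\mathtt{Rec}}/X]\,\vec M}{\mathtt{in}\,t\Leftarrow T_{\mathtt{Rec}}\,j\,\vec M}
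\qquad
\frac{t\Rightarrow T_{\mathtt{Rec}}\,j\,\vec M}{\mathtt{out}\,t\Rightarrow T[j/i;\,T_{\mathtt{Rec}}/X]\,\vec M}
$$

$$
\frac{i{<}a,\ \overrightarrow{u{:}\mathsf{nat}};\ \ f:(j{<}i,\overrightarrow{u{:}\mathsf{nat}});S[j/i]\to T[j/i],\ \ x:S\ \vdash\ t\Leftarrow T}
{\mathtt{fix}\,f(i,\vec u,x).\,t\ \Leftarrow\ (i{<}a,\overrightarrow{u{:}\mathsf{nat}});S\to T}
$$

$$
\frac{t\Leftarrow F[\mu_F^\infty]\,\vec M}{\mathtt{close}_F\,t\Leftarrow \mu_F^\infty\,\vec M}
\qquad
\frac{t\Rightarrow \nu_F^\infty\,\vec M}{\mathtt{open}_F\,t\Rightarrow F[\nu_F^\infty]\,\vec M}
$$

The first three are the folding, unfolding and induction rules for the new index type. The last two are the *closure rules*.

**Example.** For $F\equiv 1+(Z+((n{:}\mathsf{nat});1\to Z))$, the type $\mu_F^a$ contains the Brouwer ordinals of height below $a$. Closure supplies the limit constructor on the full type $\mu_F^\infty$. Without it, we could only take limits of sequences already known to have bounded height.

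### 3.3 Operational Semantics

Evaluation is the big-step, call-by-value evaluation of Tores, with every size replaced by a token $\bullet$. We write $t[\theta;\sigma]\Downarrow v$ for evaluation under index and term environments, and $c\cdot\vec N\,v\Downarrow w$ for application of a closure.

The term $\mathtt{in}$ adds a tag and $\mathtt{out}$ removes it. We evaluate $\mathtt{close}_F\,t$ as $\mathtt{pack}(\bullet,\mathtt{in}\,t)$ and $\mathtt{open}_F\,t$ as $\mathtt{out}(t\,\bullet\,\langle\rangle)$. A $\mathtt{fix}$ term evaluates to a closure $c$. Applying $c$ evaluates the body with $f$ bound to $c$.

A function $h:\mathbb N\to\mathbb N$ is *definable* if some closed term of type $(x{:}\mathsf{nat});1\to\Sigma y{:}\mathsf{nat}.\,1$ returns $\mathtt{pack}(h(n),\langle\rangle)$ on each numeral $n$.

## 4 Termination Proof

We extend the logical predicate of Jacob-Rao et al. and keep track of the axioms it needs. Let $\mathsf Z_2$ be classical second-order arithmetic with full comprehension. Let $\mathsf{ZF}^-$ be set theory with separation and collection but without power set. The paper relies on three known results.

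- **(F1)** $\mathsf{ZF}^-$ and $\mathsf Z_2$ prove the same arithmetical sentences [Simpson 2009, Ch. VII].
- **(F2)** System F defines, on Church numerals, exactly the provably total functions of $\mathsf Z_2$. Moreover, $\mathsf Z_2$ proves normalization of each individual typed term, by a construction of proofs that is verifiable in Peano arithmetic [Girard et al. 1989, Chs. 14–15; Friedman 1978].
- **(F3)** In Peano arithmetic every $\Sigma_1$ formula is equivalent to an existentially quantified polynomial equation [Hájek and Pudlák 1993, Ch. I].

### 4.1 Interpretation of Types

Let $\Omega$ be the countable set of values. A kind $K$ with $r$ arguments is interpreted by the subsets of $\mathbb N^r\times\Omega$. The interpretation depends on a value $\kappa$ for $\infty$, which for now is $\omega_1$.

An environment $\theta$ assigns numerals to number variables and ordinals to size variables, respecting their bounds. We write $|\theta|$ for the result of replacing its ordinals by $\bullet$. An environment $\eta$ interprets type variables.

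Products, sums, equalities and types stratified over numbers are interpreted as in Tores. A function type contains the closures that, for all admissible indices, map every value in the domain to a value in the codomain. Here a size $j{<}a$ ranges over the ordinals below $a[\theta]$ and is passed as $\bullet$. We also set

$$
\begin{aligned}
[\![\Sigma j{<}a.\,T]\!](\theta;\eta)&=\{\mathtt{pack}(\bullet,v)\mid \beta<a[\theta],\ v\in[\![T]\!](\theta,\beta/j;\eta)\},\\
[\![\mathtt{Rec}_K(i,X\mapsto T)]\!](\theta;\eta)&=\mathcal R,\quad\text{where }\ \mathcal R(\alpha)=\mathtt{in}\,[\![T]\!](\theta,\alpha/i;\ \eta,(\mathcal R{\restriction}\alpha)/X).
\end{aligned}
$$

**Lemma 1 (Stabilization).** *An increasing or decreasing sequence of subsets of a countable set is eventually constant if it is indexed by $\omega_1$. In $\mathsf{ZF}^-$ the same holds for a definable sequence indexed by all ordinals.*

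*Proof.* Each element enters or leaves at most once. The stages at which this happens are the image of a countable set, so they are bounded. ∎

For the Mendler-style types we use inflationary iteration, following Abel [2012].

- For $\mu X.\,T$, let $G(\mathcal X)=\mathtt{in}_\mu[\![T]\!](\theta;\eta,\mathcal X/X)$. The stages are $S_\alpha=\bigcup_{\beta<\alpha}G(S_\beta)$.
- For $\nu X.\,T$, let $G(\mathcal X)$ consist of the closures whose observation by $\mathtt{out}_\nu$ returns a value in $[\![T]\!](\theta;\eta,\mathcal X/X)$. The stages are $S_\alpha=\bigcap_{\beta<\alpha}G(S_\beta)$.

In both cases the type denotes the eventual value of the sequence.

### 4.2 Proof

**Theorem 2 (Termination).** *Suppose $t$ has type $T$ under $\Delta;\Xi;\Gamma$ in Tores$^\infty$ or Tores$^{\infty+}$. If $\theta,\eta,\sigma$ interpret these contexts, then $t[|\theta|;\sigma]\Downarrow v$ for some $v\in[\![T]\!](\theta;\eta)$.*

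*Proof.* Interpretation commutes with substitution, by induction on types. We then use induction on the typing derivation. Apart from (co)recursive types, the inherited cases are those of Jacob-Rao et al., with ordinals supplied for sizes.

*Mendler-style types.* The limit $S$ satisfies $G(S)\subseteq S$ for $\mu$ and $S\subseteq G(S)$ for $\nu$. This validates $\mathtt{in}_\mu$ and $\mathtt{out}_\nu$. For a $\mathtt{rec}$ closure $c$, the induction hypothesis shows that if $c$ maps $S_\beta$ into the result type, then it also maps $G(S_\beta)$ into it. Transfinite induction covers all stages. The case of $\mathtt{corec}$ is dual. Its stage $0$ holds because applying such a closure returns at once.

*Folding and unfolding.* These follow from the equation for $\mathcal R$.

*Size recursion.* We show by induction on $\alpha$ that the closure behaves as required for $i=\alpha$. The hypothesis for smaller ordinals says that it belongs to the type of $f$. So the outer induction hypothesis applies to the body.

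*Closure.* Let $G$ interpret $F$, and let $S_\alpha$ interpret $\mu_F^i$ at $i=\alpha$. The sequence increases, so Lemma 1 gives $\alpha<\kappa$ with $S_\alpha=[\![\mu_F^\infty]\!]$. If $v\in G(S_\alpha)$, then $\mathtt{pack}(\bullet,\mathtt{in}\,v)\in[\![\mu_F^\infty]\!]$ with witness $\alpha$. For $\nu_F$ the sequence decreases. Instantiating an element of $[\![\nu_F^\infty]\!]$ at a stable stage $\alpha$ and removing the tag gives a value in $G(S_\alpha)=G([\![\nu_F^\infty]\!])$. ∎

**Corollary 3 (Upper bound).** *Every function definable in Tores$^\infty$ is provably total in $\mathsf Z_2$.*

*Proof.* Work in $\mathsf{ZF}^-$ and let $\kappa$ be the class of ordinals. For each fixed type, the clauses above give a formula defining its interpretation.

At a kind $K$ the interpretation is a subset of a countable set. It exists by separation, even when its definition quantifies over all ordinals. Every recursion has such sets as its values, so replacement justifies it. Here we use that $K$ has no size arguments.

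Lemma 1 holds, so the proof of Theorem 2 goes through for any fixed derivation. Totality of the resulting function is arithmetical, and (F1) applies. ∎

## 5 Expressiveness Proof

We now prove the converse. We first translate a classical theory of sizes into Tores$^\infty$. We then build models of comprehension inside that theory.

### 5.1 A Classical Theory of Sizes

Formulas of the theory $\mathsf S$ are formed in an index context. They use equations between numbers, the propositional connectives, number quantifiers, and the bounded quantifiers $\forall j{<}a$ and $\exists j{<}a$. Predicates are introduced by two schemes, where $\vec u$ are number variables.

- **(N)** $P(0,\vec u)\leftrightarrow B_0$ and $P(\mathsf{suc}\,u,\vec u)\leftrightarrow B_1$. Here $P$ does not occur in $B_0$, and occurs in $B_1$ only with first argument $u$.
- **(S)** $P(i,\vec u)\leftrightarrow B$. Here $P$ occurs in $B$ only with a first argument $j<i$.

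Like stratified types, these definitions may have parameters and may be nested.

The logic is classical. The axioms are those for equality and successor, the defining equivalences, induction on numbers, and well-founded induction on the sizes below any bound. Both inductions apply to all formulas. Finally, for each formula $A(e,i)$, the *uncountability axiom* denies the conjunction of

$$
\begin{aligned}
&\forall i{<}\infty.\ \exists e.\ A(e,i), &&\text{(U1)}\\
&\forall i,k{<}\infty.\ \forall k'{<}k.\ \forall e,e'.\ \ A(e,i)\wedge A(e,k)\wedge A(e',k')\to\exists j{<}i.\ A(e',j). &&\text{(U2)}
\end{aligned}
$$

It says that we cannot label all sizes with numbers so that the label of a size determines the labels below it.

The graphs of addition and multiplication are defined by (N), using only $=$, $\wedge$ and $\exists$. Induction proves that they are total and functional. Thus $\mathsf S$ contains Peano arithmetic, and we use arithmetical coding freely.

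### 5.2 Interpretation of Classical Proofs

We use the negative translation with an answer type [Friedman 1978]. Fix a type $R$ and write ${\sim}T$ for $T\to R$. The translation $A^\circ$ is defined as follows.

- Falsity becomes $R$.
- The connectives $\wedge$, $\to$ and $\forall$ become products and function types.
- The connectives $\vee$ and $\exists$ become sums and $\Sigma$-types, preceded by ${\sim\sim}$.
- An equation or predicate becomes the corresponding type, preceded by ${\sim\sim}$.

The type corresponding to a defined predicate is the stratified type whose bodies are the translated clauses. For addition and multiplication we instead read the clauses directly as types, so these two types do not contain $R$.

**Lemma 4 (Translation).** *If $\mathsf S$ proves $A$, then $A^\circ$ is inhabited in Tores$^\infty$. The inhabitant uses closure only through $\mathtt{close}_F$, with one strictly positive $F$ for each uncountability axiom in the proof.*

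*Proof.* By induction on formulas there are terms of type ${\sim\sim}A^\circ\to A^\circ$. These validate classical logic as usual. Equality elimination gives the equality and successor axioms. Folding and unfolding give the defining equivalences, and $\mathtt{ind}$ and $\mathtt{fix}$ give the inductions.

For uncountability, assume inhabitants of (U1)$^\circ$ and (U2)$^\circ$. We must produce $R$. Define

$$
\begin{aligned}
\mathsf{Below}(a,Z)&\equiv (j{<}a,\ e{:}\mathsf{nat});\ A^\circ(e,j)\to Z\,(\mathsf{suc}\,e),\\
F&\equiv\Lambda n.\ \big(n=0\times\mathsf{Below}(\infty,Z)\big)\\
&\qquad\quad+\ \Sigma e{:}\mathsf{nat}.\ \big(n=\mathsf{suc}\,e\times\Sigma i{<}\infty.\ A^\circ(e,i)\times\mathsf{Below}(i,Z)\big).
\end{aligned}
$$

The variable $Z$ never occurs to the left of an arrow, so $F$ is strictly positive. The term

$$
g\equiv\mathtt{fix}\,f(i,e,x).\ \mathtt{close}_F\big(\mathtt{in}_2\,\mathtt{pack}(e,\langle\mathtt{refl},\mathtt{pack}(i,\langle x,f\rangle)\rangle)\big)
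$$

has type $\mathsf{Below}(\infty,\mu_F^\infty)$, because $f$ has type $\mathsf{Below}(i,\mu_F^\infty)$. Hence $\mathtt{close}_F(\mathtt{in}_1\langle\mathtt{refl},g\rangle)$ has type $\mu_F^\infty\,0$. We unpack and unfold it. The second summand is impossible at $0$, so we obtain

$$
k_0<\infty\qquad\text{and}\qquad g_0:\mathsf{Below}(\infty,\mu_F^{k_0}).
$$

Next we construct, by recursion on $k$, a term

$$
r:(k{<}\infty,\ e{:}\mathsf{nat});\ A^\circ(e,k)\times\mu_F^k\,(\mathsf{suc}\,e)\to R.
$$

Unpacking and unfolding the second component gives sizes $k'<k$ and $i<\infty$, with inhabitants of $A^\circ(e,i)$ and $\mathsf{Below}(i,\mu_F^{k'})$. Since the goal is $R$, we may open hypotheses of the form ${\sim\sim}T$. From (U1)$^\circ$ we get $e'$ with $A^\circ(e',k')$. From (U2)$^\circ$ we then get $j<i$ with $A^\circ(e',j)$. The inhabitant of $\mathsf{Below}(i,\mu_F^{k'})$ turns this into $\mu_F^{k'}(\mathsf{suc}\,e')$. The recursive call at $k',e'$ returns $R$.

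Finally, (U1)$^\circ$ gives $e$ with $A^\circ(e,k_0)$. Applying $g_0$ gives $\mu_F^{k_0}(\mathsf{suc}\,e)$, and $r$ returns $R$. ∎

Let $E(x,y)$ be built from equations and the graphs of addition and multiplication by $\wedge$ and $\exists$. Write $\widehat E(x,y)$ for its direct reading as a type.

**Lemma 5 (Extraction).** *If $\mathsf S$ proves $\forall x\,\exists y.\,E(x,y)$, then Tores$^\infty$ has a closed term of type $(x{:}\mathsf{nat});1\to\Sigma y{:}\mathsf{nat}.\,\widehat E(x,y)$. On input $n$ it returns a number $m$ for which $E(n,m)$ is true.*

*Proof.* In the context $x{:}\mathsf{nat}$, take $R\equiv\Sigma y.\,\widehat E(x,y)$. Induction on $E$ gives a term of type $E^\circ\to{\sim\sim}\widehat E$. Lemma 4 therefore gives ${\sim\sim}R$, which we apply to the identity.

By Theorem 2 the result lies in the interpretation of $R$. The interpretation of $\widehat E(n,m)$ is nonempty only if $E(n,m)$ is true. ∎

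### 5.3 Interpretation of Second-Order Arithmetic

Throughout this subsection we reason inside $\mathsf S$. Sets of numbers are compared extensionally, and collections of sets are abbreviations for formulas.

Let $\mathcal L$ be the language of $\mathsf Z_2$ with an additional relation $\prec$ between sets. We take $\exists$ as its only set quantifier. Given a predicate $P(j,n)$, write

$$
P_j=\{n\mid P(j,n)\},\qquad \mathcal M_a=\{P_j\mid j<a\}.
$$

For a formula $\psi$ of $\mathcal L$, we obtain $\psi^a$ by letting set variables range over sizes below $a$. We read $n\in j$ as $P(j,n)$. We read $j\prec k$ as $P_j\in\mathcal M_k$, that is, $\exists k'{<}k.\ P_j=P_{k'}$.

Fix a formula $\gamma(n)$ of $\mathcal L$ with no other free variables. Scheme (S) lets us define

$$
P(i,n)\leftrightarrow\gamma^i(n).
$$

So each $P_i$ is the set that $\gamma$ defines over the earlier sets. Write $i\approx k$ when $P_i=P_k$ and $\mathcal M_i=\mathcal M_k$.

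**Lemma 6 (Comparison).** *For all sizes $i,k$, either $i\approx k$, or $i\approx k'$ for some $k'<k$, or $i'\approx k$ for some $i'<i$.*

*Proof.* We use induction on $i$, with an inner induction on $k$. Suppose the last two alternatives fail.

For $i'<i$, apply the hypothesis to $i',k$. By our supposition and transitivity, the only possibility is $i'\approx k'$ for some $k'<k$. Symmetrically, each $k'<k$ has some $i'<i$ with $i'\approx k'$.

Thus $\approx$ matches the sizes below $i$ with those below $k$ in both directions, and $\mathcal M_i=\mathcal M_k$. It also preserves the readings of $\in$ and $\prec$. By induction on formulas, $\psi^i$ and $\psi^k$ agree on related arguments. Taking $\psi=\gamma$ gives $P_i=P_k$. ∎

Call a bound $a$ *fresh* if $P_j\notin\mathcal M_j$ for all $j<a$.

**Lemma 7 (Well-ordering).** *Let $a$ be fresh. For $j,k<a$, if $P_j=P_k$ then $\mathcal M_j=\mathcal M_k$. Hence $\prec$ is a relation on the sets in $\mathcal M_a$. It is a linear order, the predecessors of $P_k$ form $\mathcal M_k$, and every nonempty definable subcollection of $\mathcal M_a$ has a least element.*

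*Proof.* Suppose $P_j=P_k$. The last two alternatives of Lemma 6 would give $P_k\in\mathcal M_k$ or $P_j\in\mathcal M_j$. So $j\approx k$.

Freshness gives irreflexivity, and Lemma 6 gives totality. If $P_j\prec P_k$, then $P_j=P_{k'}$ for some $k'<k$. So $\mathcal M_j=\mathcal M_{k'}\subseteq\mathcal M_k$, which is transitivity. Least elements exist by size induction. ∎

For fresh $a$, we may therefore read $\psi^a$ as truth of $\psi$ in the structure $(\mathcal M_a,\prec)$.

**Lemma 8 (Enumeration).** *There is a predicate $H(e,n)$ such that, if $\infty$ is fresh, every member of $\mathcal M_\infty$ equals $H_e$ for some number $e$.*

*Proof.* Let $\gamma_W(n)$ be $\gamma(n)$ with its set quantifiers restricted to sets $\prec W$. Consider the subformulas of $\gamma_W(n)$ and of

$$
\exists V.\ \forall n.\ (n\in V\leftrightarrow\gamma(n)).\tag{1}
$$

List those beginning with a set quantifier as $\exists V.\,\psi_p(V,\vec V,\vec m)$, showing all free variables. The list is finite.

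Define $H_e$ by course-of-values recursion, using a coding in which tuples exceed their components. Suppose that $e=\langle p,\vec e,\vec m\rangle$, that the sets $H_{\vec e}$ lie in $\mathcal M_\infty$, and that $\mathcal M_\infty$ satisfies $\exists V.\,\psi_p(V,H_{\vec e},\vec m)$. Then $H_e$ is the $\prec$-least witness. Otherwise $H_e$ is empty. This is expressible by (N), by defining the first $s$ sets $H_e$ by recursion on $s$.

Assume $\infty$ is fresh. Let $\mathcal H$ consist of the members of $\mathcal M_\infty$ that equal some $H_e$. Every subformula considered above, with parameters in $\mathcal H$, has the same truth value in $\mathcal H$ and in $\mathcal M_\infty$. This follows by induction on the formula, since $\mathcal H$ contains the required witnesses.

Suppose $\mathcal H\neq\mathcal M_\infty$. Let $P_i$ be the least set outside $\mathcal H$, so that $\mathcal M_i\subseteq\mathcal H$.

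*Case $\mathcal H=\mathcal M_i$.* The formula $\gamma$ defines $P_i$ over $\mathcal H$, and therefore over $\mathcal M_\infty$. So $P_i$ is the unique witness of (1) in $\mathcal M_\infty$. By construction this witness lies in $\mathcal H$, a contradiction.

*Case $\mathcal H\neq\mathcal M_i$.* Let $W=P_k$ be the least member of $\mathcal H\setminus\mathcal M_i$. Its predecessors in $\mathcal M_\infty$ form $\mathcal M_k$, while its predecessors in $\mathcal H$ form $\mathcal M_i$. For every $n$,

$$
n\in W\iff\mathcal M_\infty\models\gamma_W(n)\iff\mathcal H\models\gamma_W(n)\iff\mathcal M_i\models\gamma(n)\iff n\in P_i.
$$

So $P_i=W\in\mathcal H$, again a contradiction. ∎

The next lemma is the only place where we use uncountability.

**Lemma 9 (Repetition).** *There is a fresh size $i<\infty$ with $P_i\in\mathcal M_i$.*

*Proof.* Suppose $\infty$ is fresh, and let $A(e,i)$ say $H_e=P_i$. Lemma 8 gives (U1). Lemma 7 gives (U2), since $P_i=P_k$ implies $\mathcal M_i=\mathcal M_k$. This contradicts uncountability.

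So some $i$ has $P_i\in\mathcal M_i$. A minimal such $i$ is fresh. ∎

**Lemma 10 (Comprehension).** *Every arithmetical theorem of $\mathsf Z_2$ is provable in $\mathsf S$ with a single uncountability axiom.*

*Proof.* A proof in $\mathsf Z_2$ uses finitely many comprehension axioms. We code the choice of axiom and its number parameters by one number $m$. They then all follow from a single axiom

$$
\forall\vec V,m.\ \exists W.\ \forall n.\ (n\in W\leftrightarrow\varphi(n,m,\vec V)).\tag{2}
$$

Call $(\vec V,m)$ a *counterexample* if no such $W$ exists. Order tuples lexicographically, using $\prec$ on sets and the usual order on numbers. Let $\gamma(n)$ say that there is a least counterexample $(\vec V,m)$ and that $\varphi(n,m,\vec V)$ holds for it.

Take $i$ from Lemma 9. If $\mathcal M_i$ had a counterexample, it would have a least one by Lemma 7. Then $P_i$ would be the set that this counterexample asserts to be missing from $\mathcal M_i$. But $P_i\in\mathcal M_i$.

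Hence $\mathcal M_i$ is nonempty and satisfies (2). It satisfies induction because $\mathsf S$ has induction for all formulas. We can therefore relativize the given proof to $\mathcal M_i$, which leaves its arithmetical conclusion unchanged. ∎

### 5.4 Main Results

**Theorem 11 (Strength).** *For $h:\mathbb N\to\mathbb N$, the following are equivalent.*

1. *$h$ is definable in Tores$^\infty$.*
2. *$h$ is provably total in $\mathsf Z_2$.*
3. *$h$ is definable in System F.*

*Each such $h$ has a definition that uses neither Mendler-style types nor $\mathtt{open}$, and uses $\mathtt{close}_F$ for just one strictly positive operator $F$.*

*Proof.* Corollary 3 shows that (1) implies (2). By (F2), statements (2) and (3) are equivalent.

Assume (2). By (F3), we may write the graph of $h$ as a formula $E(x,y)$ of the form used in Lemma 5, such that $\mathsf Z_2$ proves $\forall x\,\exists y.\,E(x,y)$. Lemma 10 transfers this proof to $\mathsf S$. Lemma 5 gives a program, from whose result we discard the evidence for $\widehat E$. The final claim follows from the constructions in Lemmas 4 and 10. ∎

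The remaining two theorems are proved in the appendix.

**Theorem 12 (Both features are needed).** *$\mathsf Z_2$ proves that all closed well-typed programs of Tores$^\infty$ terminate, provided they are plain or do not use the closure rules. Consequently, some function definable in Tores$^\infty$ is definable in neither fragment. In particular, it is not definable in Tores over natural numbers.*

**Theorem 13 (Normalization of System F).** *There is an existential arithmetical formula $E(x,y)$ expressing "if $x$ codes a typed term of System F, then $y$ codes a reduction of it to normal form", such that Tores$^{\infty+}$ has a closed term of type $(x{:}\mathsf{nat});1\to\Sigma y{:}\mathsf{nat}.\,\widehat E(x,y)$.*

## 6 Related Work

Our results connect type-based termination with the proof theory of analysis.

Sized types go back to Hughes et al. [1996]. The presentation by bounded quantifiers and inflationary iteration, with $\infty$ interpreted as a closure ordinal, is taken from Abel [2012] and Abel and Pientka [2016]. Their concern is soundness, and the latter calculus already contains impredicative polymorphism. Laarakker et al. [2026] construct (co)inductive types from a large type of sizes with impredicative size quantifiers. We are not aware of an earlier proof that sizes give the strength of System F in the absence of polymorphism.

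Stratified definitions have been studied in proof theory by Tiu [2012] and by Baelde and Nadathur [2012]. They appear as types in Tores and in the refinement calculus of Ferrarini et al. [2026]. In these systems the recursion follows an order on syntactic data or a measure of it. Our sizes differ in that closure forces them to outlast inductive definitions which themselves quantify over all sizes.

The closest strength result for monomorphic fixed-point types is due to Curzi and Das [2023]. They show that positive (co)inductive types, with either iterators or circular proofs, define the provably total functions of $\Pi^1_2\text{-}\mathsf{CA}_0$. This is a proper subclass of the functions in Theorem 11. Grotenhuis and Otten [2026] translate size-change termination into well-founded induction. Theorem 12 shows that sized and stratified types together cannot be reduced in a similar way to the recursion principles of Tores. Spector's bar recursion [1962] is an earlier monomorphic calculus with the strength of $\mathsf Z_2$, based on a different recursion principle.

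The methods of Section 5.3 come from set theory. Lemmas 6 and 7 follow Zermelo's well-ordering argument, and Lemma 8 is a form of Gödel's condensation argument. Takeuti [1965] showed that a classical theory of ordinals, with replacement and a cardinal axiom, can interpret set theory. The connection between $\mathsf Z_2$ and stages at which no new set of numbers appears is studied by Marek and Srebrny [1974]. In the constructive setting, Lubarsky [2006] shows that CZF with full separation has the strength of $\mathsf Z_2$. What our proof adds is that no separation or replacement axiom is required. The closure rule of one strictly positive type suffices, intuitionistically and with erased sizes.

## 7 Conclusion and Future Work

We showed that stratifying types over sizes, together with the usual closure at $\infty$, takes a first-order language to exactly the functions of System F. Each feature alone gives less. The impredicativity enters when an operator that quantifies over all sizes is assumed to converge below $\infty$. Any kernel that supports both features must therefore define every function of System F, even if its sized inductive types are strictly positive.

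We have not determined the exact strength of the plain fragment or of Tores$^{\infty+}$. We also do not know whether plain programs can be compiled into Tores at all types. It would be interesting to see whether a sequence of closure sizes reaches System F$_\omega$, and whether the proof behind Theorem 13 can be made short enough to mechanize.

## A Appendix

### A.1 Proof of Theorem 12

We work in $\mathsf{ZF}^-$. Corollary 3 used a different formula for each type. We first show that one formula suffices when $\infty$ is interpreted by a set ordinal $\lambda$.

In that case every clause computes its value from set-many values of immediate subexpressions. Call a set of tuples $(T,\theta,\eta,V)$ *justified* if each $V$ results, by the clause for $T$, from values recorded in the set. By induction on $T$, each $(T,\theta,\eta)$ has exactly one value that occurs in a justified set. Existence uses Lemma 1 for iterations and collection to combine justified sets. Thus interpretation is defined by a single formula, and the induction in Theorem 2 can be carried out internally.

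For programs without closure rules, we take $\lambda=\omega$. For plain programs we must find a $\lambda$ at which closure is valid. We treat $Y_F$ and $Y'_F$ as primitive, with immediate subexpression $F$.

A *size environment* $\rho$ lists a value $\lambda$ for $\infty$ and values at most $\lambda$ for the size variables. Write $\rho\equiv^n_\delta\rho'$ if

- they have the same entries below $\delta$, in the same positions, and
- the orders $[\delta,\lambda]$ and $[\delta,\lambda']$, with the remaining entries as constants, satisfy the same first-order sentences of quantifier rank at most $n$.

This relation has set-many classes. Increasing $n$ refines it. So does increasing $\delta$, because the Ehrenfeucht–Fraïssé game can be played identically on the common initial interval.

**Lemma 14 (Invariance).** *Let $T$ be plain, with size quantifiers nested to depth at most $n$. For each $\eta$ there is $\delta$ such that, for all values of the number variables, the interpretation of $T$ is invariant under $\equiv^n_\delta$. If $T$ is a sized or Mendler-style type, its iteration stabilizes by an ordinal independent of $\rho$, and its stages take only set-many values.*

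*Proof.* We use induction on $T$. For a clause with no recursion or size quantifier, take the supremum of the thresholds of its subexpressions.

For a size quantifier, suppose $\rho\equiv^{n+1}_\delta\rho'$. Any extension of one environment by an ordinal is $\equiv^n_\delta$-related to an extension of the other. An ordinal below $\delta$ is answered by itself, and any other by the back-and-forth property. Bounds are preserved. Since sizes are passed as $\bullet$, the interpretations agree.

For a recursion with stages $S_\xi(\rho)$, we show by induction on $\xi$ that all stages up to $\xi$ are invariant for some threshold. The earlier stages take only set-many values. We apply the hypothesis for the body to each of these values and collect the thresholds. This settles stratification over numbers.

The other iterations are increasing or decreasing, and they are constant once $S_{\xi+1}=S_\xi$. We bound the stage at which this happens. We do so for every class of environments in which all but $s$ entries are fixed, by induction on $s$. The case $s=0$ is Lemma 1.

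For $\delta$ above the fixed entries, call $\rho$ *$\delta$-high* if its $s$ varying entries are at least $\delta\cdot\omega$. The map $\xi\mapsto\delta+\xi$ is then an isomorphism from $[0,\lambda]$ to $[\delta,\lambda]$ that fixes those entries. So the $\equiv^n_\delta$-class of $\rho$ is determined by the rank-$n$ theory $\tau$ of $[0,\lambda]$ with those entries. There are finitely many such $\tau$.

For each $\tau$ realized by arbitrarily high environments, let $S^\tau_\xi$ be the common value of $S_\xi(\rho)$ on sufficiently high $\rho$ with theory $\tau$. Lemma 1 gives $\xi$ with $S^\tau_{\xi+1}=S^\tau_\xi$. Hence, for some $\delta$, the iterations of all $\delta$-high environments stabilize by a common stage. Every other environment has a varying entry below $\delta\cdot\omega$. These form set-many classes with $s-1$ varying entries, so the induction hypothesis and collection give a bound for them too.

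Let $\xi_0$ be the resulting bound. Choose a threshold above $\xi_0$ that makes all stages up to $\xi_0$ invariant, together with the values of the body on them. This settles Mendler-style types. It also settles $Y_F\,j$ and $Y'_F\,j$, which use the value $\alpha$ of their argument only through $\min(\alpha,\xi_0)$. ∎

By Lemma 14 and an iteration of length $\omega$, there is a set $\mathcal D$ with the following property. Whenever $\eta$ takes values in $\mathcal D$, all stages of all plain types lie in $\mathcal D$, under every size environment. Choose $\lambda$ above the stabilization bounds for all plain types and all such $\eta$.

The closure rules are valid at $\lambda$ for these $\eta$. The proof of Theorem 2 extends $\eta$ only by stages, so it stays within $\mathcal D$. Thus all closed plain programs terminate. By (F1), $\mathsf Z_2$ proves termination for both fragments.

Now let $d(n)$ be one more than the output of program $n$ on input $n$, if $n$ codes a typing derivation for a function definition in either fragment. Otherwise let $d(n)=0$. Then $d$ is provably total in $\mathsf Z_2$, so it is definable in Tores$^\infty$ by Theorem 11. It differs from every function definable in either fragment. ∎

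### A.2 Proof of Theorem 13

Let $\mathsf S^+$ allow size variables among the arguments $\vec u$ of scheme (N). Lemmas 4 and 5 hold for $\mathsf S^+$ and Tores$^{\infty+}$ with the same proofs.

We extend $\mathcal L$ by a satisfaction predicate. A set $V$ represents the assignment that gives the $l$-th set variable the column $(V)_l=\{x\mid\langle l,x\rangle\in V\}$. Let $e$ code a formula of $\mathsf Z_2$ of height at most $d$ with no free number variables. We define $\mathrm{Sat}(d,e,V)$ by recursion on $d$, using Tarski's clauses.

Number quantifiers are treated by substituting numerals. A quantifier on the $l$-th set variable is treated by

$$
\exists V'.\ \big(V'\text{ agrees with }V\text{ outside column }l\ \wedge\ \mathrm{Sat}(d,e',V')\big),\tag{3}
$$

where $e'$ codes the body and $V'$ ranges over the structure at hand. Over $\mathcal M_a$ this is an instance of the extended scheme (N), with $V$ represented by a size below $a$. We omit $d$ when it is the height of $e$.

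Lemmas 6–9 remain valid for formulas $\gamma$ containing $\mathrm{Sat}$. Each induction on formulas acquires one new case, which is proved by induction on $d$ inside $\mathsf S^+$. In Lemma 8 we add formula (3), and its relativization to the sets $\prec W$, to the finite list for which $H$ supplies witnesses. The numbers $d,e',l$ are parameters of these two formulas. Their witnesses provide the step of the induction on $d$.

Now choose $\varphi(n,m,V_1,V_2)$ so that, as $m$ varies, it defines the following sets:

- $V_1$ with column $l$ replaced by $(V_2)_{l'}$, for any $l,l'$;
- $V_1$ with column $l$ replaced by $\{x\mid\mathrm{Sat}(e(\bar x),V_1)\}$, for any $l$ and any formula $e$ with one free number variable.

The proof of Lemma 10 gives a nonempty $\mathcal M_i$ closed under both operations. Let $\mathcal N$ consist of all columns of its members.

By the first operation, an assignment in $\mathcal M_i$ can be updated at any variable by any member of $\mathcal N$. So $\mathrm{Sat}$ obeys Tarski's clauses for $\mathcal N$, and the coincidence and substitution lemmas follow by induction on formulas. By the second operation, every comprehension axiom is satisfied. The induction axiom is satisfied by induction in $\mathsf S^+$.

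By induction on derivations, every theorem of $\mathsf Z_2$ is satisfied. Hence $\mathsf S^+$ proves that every $\Sigma_1$ sentence provable in $\mathsf Z_2$ is true. With (F2), it proves that every typed term of System F reduces to a normal form. We write this as $\forall x\,\exists y.\,E(x,y)$ using (F3), and apply Lemma 5. ∎
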